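# Deterministic equivalents for convex problems and fixed point equations with concentrated but dependent data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotic law of the solution to a contractive equation $Y=\Phi(MY,\omega)$, and hence of strongly convex empirical risk minimizers, when the data matrix $M$ is only assumed to be bounded and concentrated. Its samples may depend on each other in any way, its law needs no invariance, and $\Phi$ need not act entrywise. The vector $\omega$ carries the randomness of the signal and of the noise. We show that $M$ acts on the fluctuations of $Y$ like a deterministic matrix plus an independent Gaussian vector. These two objects are given by three matrix equations, which always have a solution and determine a unique law. When the problem is symmetric under a global change of sign, as for logistic regression with a symmetric random teacher, the data enter the answer only through two moments of a resolvent.

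**Contents.** Introduction · 1. Main results · 2. Concentration of measure tools · 3. Existence and uniqueness of the equivalent problem · 4. Fixed point equation driven by dependent data · Appendix: Gaussian tools

## Introduction

Many estimators of statistical learning are known only through the problem they solve, typically
$$\text{Minimize: }\ \frac1n\sum_{i=1}^n h_i(x_i^TY)+r(Y),\qquad Y\in\mathbb R^p,$$
where $X=(x_1,\dots,x_n)$ is the data matrix and $p\le O(n)$. Louart [1] proposed to treat them as contractive fixed point equations, under a concentration hypothesis on $X$. His study has two layers. The concentration of $Y$ follows from that of $X$. To estimate the mean and covariance of $Y$, he also assumes that the samples are independent, as the leave-one-out technique [2] requires, and he leaves the resulting equations as an unproved claim. We ask what can be computed from concentration alone.

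For independent samples, the program was continued conditionally in [3] and rigorously, under a Poincaré inequality, in [4]. The universality theorem of [5] also needs independent samples. For dependent samples, each known technique needs its own structure:

- vector approximate message passing treats rotationally invariant designs [6, 7, 8];
- diagram expansions treat certain semi-random or deterministic matrices, with entrywise nonlinearities [9, 10, 11];
- Gaussian comparison treats ridge logistic regression under local forms of dependence [12].

When the nonlinearities are not entrywise, [13] proves universality for independent entries and a restricted class of maps, and shows that it fails for general Lipschitz maps. Even Gaussian designs with arbitrarily correlated entries are listed as an open problem in [14].

Following [1], we write $Z\propto\mathcal E_2(\sigma)$ when there are constants $C,c>0$, independent of the dimension, such that every $1$-Lipschitz real function $f$ satisfies
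$$\forall t>0:\quad \mathbb P\big(|f(Z)-\mathbb Ef(Z)|\ge t\big)\le Ce^{-c(t/\sigma)^2}.\tag{1}$$
Matrices carry the Frobenius norm. The hypothesis $X\propto\mathcal E_2(1)$ holds whenever the whole data set is an $O(1)$-Lipschitz function of a Gaussian vector. This covers generative networks [15] applied jointly to a batch, contractive recurrent generators $x_i=F(x_{i-1},z_i)$, and Gaussian matrices with any covariance of bounded norm. It also holds for uniformly log-concave laws on $\mathbb R^{pn}$ and for rescaled Haar rotations [16].

We give one equivalent problem for this whole class and for all contractive maps. The main point is that a concentrated matrix has deviations at speed $n^2$, whereas the solution has only $O(n)$ coordinates. In the *Jacobian* of the solution, the matrix can therefore be replaced by an independent copy. This step takes the place of leave-one-out.

Several ingredients come from elsewhere. Our equations are a full-matrix form of the expectation consistent approximation [17], and are related to operator-valued subordination [18]. Averaging over the noise at fixed data is in the spirit of [19]. The iteration of Section 4 is a matrix version of those in [6, 20], and we start it at stationarity as in [21]. The Gaussian approximation uses Stein kernels [22, 23].

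## 1. Main results

All objects are sequences indexed by a dimension $N\to\infty$, and constants in $O(\cdot)$ do not depend on $N$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\langle A,B\rangle=\operatorname{Tr}(A^TB)$. For a random vector or matrix, $\|Z\|_2\equiv\mathbb E[\|Z\|_F^2]^{1/2}$. The Wasserstein distance $\mathcal W_2(Z,Z')$ is the smallest value of $\|Z-Z'\|_2$ over all couplings. Our vectors have norms of order $\sqrt N$, so $o(\sqrt N)$ is a vanishing relative error.

### 1.1. Theoretical results

**Assumption 1.** The random $N\times N$ matrix $M$ satisfies $\|M\|\le1$ and $M\propto\mathcal E_2(1/\sqrt N)$.

**Assumption 2.** The vector $\omega\sim\mathcal N(0,I_d)$ is independent of $M$, and $d\le O(N)$.

**Assumption 3.** The map $\Phi:\mathbb R^N\times\mathbb R^d\to\mathbb R^N$ is deterministic. For some constants $\rho\in(0,1)$ and $K>0$,
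$$\|\Phi(u,w)-\Phi(u',w')\|\le\rho\|u-u'\|+K\|w-w'\|,\qquad\|\Phi(0,0)\|\le K\sqrt N .$$

We study the unique solution to
$$Y=\Phi(MY,\omega).\tag{2}$$
For any random vector $Z$, set $\bar Z\equiv\mathbb E[Z\mid M]$ and $Z^\circ\equiv Z-\bar Z$.

A *triple* $(R,B,\Sigma)$ consists of deterministic $N\times N$ matrices with $\|R\|\le1$, $\|B\|\le\rho$ and $\Sigma\succeq0$. Given a triple, take $\zeta\sim\mathcal N(0,\Sigma)$ independent of $(M,\omega)$. The *equivalent problem* is
$$y=\Phi(u,\omega),\qquad u=M\bar y+Ry^\circ+\zeta.\tag{3}$$
It has a unique square integrable solution (Subsection 3.2). Set
$$\eta\equiv y^\circ-Bu^\circ,\quad\Gamma\equiv\mathbb E[\eta\eta^T],\quad Q\equiv(I-BM)^{-1},\quad T\equiv(M-R)Q,\quad\mathcal T(A)\equiv\mathbb E[TAT^T].$$
The triple is calibrated by the equations
$$\boxed{\ \mathbb E[T]=0,\qquad\mathbb E[\eta\zeta^T]=0,\qquad\Sigma=\mathcal T(\Gamma).\ }\tag{4}$$

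A *statistic of $M$* is any measurable vector $\theta=\theta(M)$ of dimension $O(N)$ with $\|\theta\|\le O(\sqrt N)$.

**Theorem 1.** *Let Assumptions 1–3 hold.*

1. *For every $N$, some triple solves (4). All solutions satisfy $\|\Sigma\|\le O(1)$ and give the same law to $(M,\omega,u,y)$.*
2. *For any solution and any statistic $\theta$ of $M$,*
$$\mathcal W_2\big((Y,MY,\omega,\theta),\,(y,u,\omega,\theta)\big)=o(\sqrt N).$$
3. *If $\Phi$ is odd, that is $\Phi(-u,-w)=-\Phi(u,w)$, then $\bar y=0$ and the equivalent problem no longer contains $M$:*
$$y=\Phi(Ry+\zeta,\omega).\tag{5}$$

In the odd case, the law of $M$ enters only through $\mathbb E[T]$ and $\mathbb E[T\Gamma T^T]$. The nonlinear problem thus reduces to resolvent moments with deterministic coefficients. Only one global symmetry of $\Phi$ is required, and none of $M$.

In particular we obtain the mean and the covariance, in the norms considered in [1].

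**Corollary 1.** *Under Assumptions 1–3,*
$$\|\bar Y-\bar y\|_2=o(\sqrt N),\qquad\big\|\mathbb E[Y^\circ Y^{\circ T}]-\mathbb E[Q\Gamma Q^T]\big\|_*=o(N).$$
*Moreover, $\|f(Y,MY,\omega)-\mathbb Ef(y,u,\omega)\|_2=o(\sqrt N)$ for every $1$-Lipschitz real function $f$.*

**Remark 1.** Without oddness, the term $M\bar y$ cannot be removed. Take any $a\propto\mathcal E_2(1)$ with $\|a\|\le\sqrt N$, and set $M=a\mathbf 1^T/N$ and $\Phi\equiv\mathbf 1$. Then $MY=a$ has an arbitrary concentrated law. Theorem 1 says that such effects are confined to the conditional mean. When $\Phi$ does not depend on $\omega$, the theorem is a tautology, so it does not subsume the results of [4] on deterministic signals and independent samples. We also claim no rate of convergence.

**Remark 2.** Consider a method $v_t=\phi_t(Mv_0,\dots,Mv_{t-1},\omega)$ with a fixed number of steps, where each $\phi_t$ is $O(1)$-Lipschitz and $\|\phi_t(0)\|\le O(\sqrt N)$. For a large constant $\lambda$, the vector $(\lambda^{-t}v_t)_t$ solves an equation of the form (2) with matrix $\operatorname{Diag}(M,\dots,M)$. Theorem 1 therefore also describes finitely many steps of gradient descent, with no convexity assumption.

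### 1.2. Application to generalized linear models and the logistic regression

Let $X\propto\mathcal E_2(1)$ be a $p\times n$ matrix with $p\le O(n)$, and set $A\equiv X^T/\sqrt n$. We assume $\|A\|\le K$. If one only knows that $\|\mathbb EA\|\le O(1)$, one can project $A$ on a large spectral ball. This projection is $1$-Lipschitz and changes $A$ with exponentially small probability.

With $\omega$ a standard Gaussian vector of dimension $O(n)$, independent of $X$, consider
$$\hat\beta\equiv\operatorname*{argmin}_{\beta\in\mathbb R^p}\ h(A\beta,A\beta^*,\omega)+r(\beta).\tag{6}$$
We make three hypotheses, none of which asks for separability:

- the signal $\beta^*=\beta^*(\omega)$ is $K$-Lipschitz, with $\|\beta^*(0)\|\le K\sqrt n$;
- the loss $h(t,s,\omega)$ is convex in $t$, and $\nabla_th$ is $K$-Lipschitz in $(t,s,\omega)$, with $\|\nabla_th(0,0,0)\|\le K\sqrt n$;
- the penalty $r$ is proper, lower semicontinuous, minimal at $0$, and $\kappa$-strongly convex for a constant $\kappa\in(0,1/K]$.

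Set $\gamma\equiv\kappa/K^2$ and $c\equiv\sqrt{1+\gamma\kappa}$, and let $\lambda$ be a large constant. Split vectors of dimension $N=2(p+n)$ into four blocks of sizes $p,n,p,n$. Let $h^*_{s,\omega}$ be the convex conjugate of $h(\cdot,s,\omega)$, and define
$$W\equiv\begin{pmatrix}0&-A^T\\A&0\end{pmatrix},\qquad M\equiv\frac1c\operatorname{Diag}(I+\gamma W,\ I+\gamma W),$$
$$\Phi(u,\omega)\equiv\Big(\operatorname{prox}_{\gamma r}(cu^{(1)}),\ \operatorname{prox}_{\gamma h^*_{s,\omega}}(cu^{(2)}),\ \lambda\beta^*(\omega),\ 0\Big),\qquad s=\frac{c\,u^{(4)}}{\gamma\lambda}.$$

**Corollary 2.** *The pair $(M,\Phi)$ satisfies Assumptions 1–3, and $\hat\beta=Y^{(1)}$. Suppose further that $r$ is even, $h$ is jointly even and $\beta^*$ is odd. Take a solution of (4), and set $\Omega\equiv(cR-I)/\gamma$ and $z\equiv c\zeta/\gamma$. Then the system*
$$w=\Omega\,(\beta,\nu,\lambda\beta^*,0)+z,\qquad w^{(1)}\in\partial r(\beta),\qquad\nu=\nabla_th\big(w^{(2)},w^{(4)}/\lambda,\omega\big)\tag{7}$$
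*has a unique solution $(\beta,\nu)$, and*
$$\mathcal W_2\big((\hat\beta,A\hat\beta,A\beta^*,\omega),\,(\beta,w^{(2)},w^{(4)}/\lambda,\omega)\big)=o(\sqrt n).$$

System (7) is the optimality system of (6), with each product by $A$ or $A^T$ replaced by a deterministic linear term plus Gaussian noise. By Corollary 1, it predicts the estimation error and Lipschitz measures of the training and test errors.

Call $X$ *isotropic* if, for all $k\ge0$,
$$\mathbb E[(A^TA)^k]\in\mathbb RI_p,\qquad\mathbb E[(AA^T)^k]\in\mathbb RI_n,\qquad\mathbb E[A(A^TA)^k]=0 .$$

**Corollary 3.** *In the symmetric setting of Corollary 2, let $X$ be isotropic and $\omega\in\mathbb R^{p+n}$. Suppose that*
$$r(\beta)=\sum_jr_0(\beta_j),\qquad\beta_j^*=\phi(\omega_j),\qquad h(t,s,\omega)=\sum_ih_0(t_i,s_i,\omega_{p+i}).$$
*Then (4) has a solution described by a bounded number of scalars. The law of the equivalent problem depends on $X$ only through $n$, $p$ and the mean spectral distribution of $A^TA$.*

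When $p$ and $n$ are comparable, $X$ thus behaves like $UXV$ with independent Haar rotations $U$ and $V$. Formulas proved for rotationally invariant designs, such as that of [8], transfer to $X$ whenever both sets of hypotheses hold.

**Example 1 (logistic regression).** Logistic labels can be written $l_i=\operatorname{sign}(\tanh(s_i/2)+U_i)$, where $s=A\beta^*$ and $U_i$ is uniform on $[-1,1]$. We realize $U_i$ as an odd Lipschitz function of its own coordinate of $\omega$. The loss is
$$h=\sum_i\big[\log(2\cosh(t_i/2))-l_it_i/2\big].$$
Replace $\operatorname{sign}(a)$ by $\max(-1,\min(1,a/\delta))$. Corollary 2 then applies to every concentrated design, every odd signal as above, and every even strongly convex penalty, such as the elastic net. Each label changes by at most $1$, with probability at most $\delta$. Strong convexity shows that $\hat\beta$ moves by at most $K\sqrt{\delta n}/(2\kappa)$ in $\|\cdot\|_2$. So (7) predicts the true logistic estimator to any prescribed relative precision.

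The paper is organized as follows. Section 2 proves the facts on concentrated matrices that we need. Section 3 solves system (4). Section 4 proves the approximation and the corollaries.

## 2. Concentration of measure tools

We use three standard properties of (1), for which see [1, 16].

- A $\lambda$-Lipschitz image of $Z\propto\mathcal E_2(\sigma)$ is $\propto\mathcal E_2(\lambda\sigma)$.
- A fixed number of independent such vectors is jointly $\propto\mathcal E_2(\sigma)$.
- For $f$ $1$-Lipschitz and $q$ fixed, $f(Z)-\mathbb Ef(Z)$ has $L^q$ norm $O(\sigma)$.

**Definition 1.** A matrix-valued map $F$, with $O(N)$ rows and columns, is *regular* if $\|F(v)\|\le O(1)$ and $\|F(v)-F(v')\|_F\le O(1)\|v-v'\|_F$ on its domain.

Regularity is preserved by sums, products, transposes, inverses of bounded norm, and averaging over one variable. For instance, $T$ is a regular function of $M$ on the spectral unit ball.

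The first result is a form of asymptotic freeness over the deterministic matrices. It should be compared with the trivial bound $O(\sqrt N)$. Its proof expresses cumulants through independent copies, as in [24].

**Proposition 1.** *Fix $k\ge0$. Let $P_0,\dots,P_k$ be centered regular functions of a random vector $U\propto\mathcal E_2(1/\sqrt N)$. Let $(S_1,\dots,S_k)$ be random matrices, independent of $U$, such that for every deterministic matrix $A$,*
$$\|S_j\|\le O(1),\qquad\mathbb E\langle A,S_j\rangle^2\le O(1)\|A\|_F^2.\tag{8}$$
*Then $\big\|\mathbb E_U[P_0S_1P_1\cdots S_kP_k]\big\|_2\le O(1)$.*

The proof relies on two lemmas.

**Lemma 1.** *If $m$ is fixed and $Z_1,\dots,Z_m$ are centered regular functions of $U\propto\mathcal E_2(1/\sqrt N)$, then $\|\mathbb E[Z_1\otimes\dots\otimes Z_m]\|_F\le O(1)$.*

*Proof.* Let $U'$ be an independent copy of $U$. The squared norm equals $\mathbb E\prod_j\langle Z_j(U),Z_j(U')\rangle$. Given $U'$, each factor is a centered $O(\sqrt N)$-Lipschitz function of $U$, so its moments are $O(1)$. Hölder's inequality concludes. ∎

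**Lemma 2.** *If $Z\propto\mathcal E_2(1)$ in $\mathbb R^\ell$, then for fixed $m\ge1$ its cumulant tensor of order $m+1$ satisfies $\|\kappa_{m+1}\|_F\le O(\sqrt\ell)$.*

*Proof.* We first bound the variance of a polynomial by its derivatives, in the spirit of [25]. Let $q$ have degree at most $m$, let $\mu$ be a median of $q(Z)$, and set $a^2\equiv\sum_{j=1}^m\mathbb E\|\nabla^jq(Z)\|_F^2$. By Markov's inequality, the closed set
$$E\equiv\Big\{q\le\mu,\ \ \sum_{j=1}^m\|\nabla^jq\|_F^2\le4a^2\Big\}$$
has probability at least $1/4$. The distance $\Delta$ from $Z$ to $E$ is $1$-Lipschitz and vanishes with probability at least $1/4$. By (1), all its moments are $O(1)$. Taylor's formula at a nearest point of $E$ gives $q(Z)-\mu\le2a\sum_{j=1}^m\Delta^j$. The same argument applies to $-q$, so
$$\operatorname{Var}q(Z)\le O(1)\sum_{j=1}^m\mathbb E\|\nabla^jq(Z)\|_F^2.\tag{9}$$

Define the symmetric tensor-valued Appell polynomials $\mathcal A_m$ by the expansion at $t=0$
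$$\frac{e^{t^Tz}}{\mathbb Ee^{t^TZ}}=\sum_{m\ge0}\frac{\langle\mathcal A_m(z),t^{\otimes m}\rangle}{m!}.$$
Then $\mathcal A_0=1$ and $\mathbb E\mathcal A_m(Z)=0$ for $m\ge1$. For a symmetric tensor $\Theta$ and $q=\langle\Theta,\mathcal A_m\rangle$, the derivative $\nabla^jq$ is $m!/(m-j)!$ times the contraction of $\Theta$ with $\mathcal A_{m-j}$. Induction on $m$, applied to the slices of $\Theta$ and combined with (9), gives
$$\mathbb E\langle\Theta,\mathcal A_m(Z)\rangle^2\le O(1)\|\Theta\|_F^2 .$$
Expanding $\nabla\log\mathbb Ee^{t^TZ}$ shows that $\kappa_{m+1}=\mathbb E[(Z-\mathbb EZ)\otimes\mathcal A_m(Z)]$. By Cauchy–Schwarz, each of the $\ell$ slices $\kappa_{m+1}(e_i,\cdot)$ has Frobenius norm $O(1)$. ∎

*Proof of Proposition 1.* We argue by induction on $k$, for all $U$ at once. The case $k=0$ is trivial.

Let $k\ge1$. Given a partition $\pi$ of $\{0,\dots,k\}$, attach an independent copy of $U$ to each block, and evaluate $P_j$ at the copy attached to the block of $j$. Let $W_\pi$ be the expectation of $P_0S_1\cdots S_kP_k$ over these copies. We must bound $W_\pi$ for the partition with one block.

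Let $\kappa$ be the joint cumulant tensor of $(P_0,\dots,P_k)$. Let $\kappa[S_1,\dots,S_k]$ be its contraction with the $S_j$, following the pattern of the matrix product. The moment–cumulant formula gives
$$\kappa[S_1,\dots,S_k]=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\,W_\pi.\tag{10}$$
Lemma 2 applies to $\sqrt N(P_0,\dots,P_k)$, which has dimension $O(N^2)$, and yields $\|\kappa\|_F^2\le O(N^{1-k})$. By (8), contracting with $S_1$ leaves an expected squared norm $O(N^{1-k})$. Each further contraction multiplies the squared norm by at most $\|S_j\|_F^2\le O(N)$. So the left side of (10) is $O(1)$ in $\|\cdot\|_2$.

It remains to bound $W_\pi$ when $|\pi|\ge2$. Color $j$ red if it lies in the block of $0$, and blue otherwise. Cut the word into maximal subwords $Z_1,\dots,Z_m$ of one color, separated by letters $S_j$. Each begins and ends with a letter $P_j$, and $m\ge2$.

The induction hypothesis, applied to the vector of all the copies, shows that the mean of each $Z_r$ over the copies is $O(1)$ in $\|\cdot\|_2$. All spectral norms are bounded, so centering every $Z_r$ changes $W_\pi$ by $O(1)$.

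Now fix the $S_j$, and absorb each separating letter into its left neighbor. The matrices with odd index are independent of those with even index. Hence $\mathbb E[Z_1\cdots Z_m]$ is a contraction of
$$\mathbb E[Z_1\otimes Z_3\otimes\cdots]\quad\text{with}\quad\mathbb E[Z_2\otimes Z_4\otimes\cdots],$$
in which every summed index appears once in each tensor. Its Frobenius norm is at most the product of their norms, which is $O(1)$ by Lemma 1. ∎

The next lemma replaces leave-one-out. In it, the vector $V$ may depend on $M$ in any way.

**Lemma 3.** *Let $M$ satisfy Assumption 1. Let $F(M,v)$ be regular, with $v\in\mathbb R^\ell$ and $\ell\le O(N)$, and set $\hat F(v)\equiv\mathbb EF(M,v)$. Let $H(v)$ be a matrix function that is $O(1)$-bounded and $O(1)$-Lipschitz in Frobenius norm. If $\|V\|_2\le O(\sqrt N)$, then*
$$\mathbb E\big|\langle F(M,V)-\hat F(V),H(V)\rangle\big|\le O(\sqrt{\log N}).$$

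*Proof.* Set $Z_v\equiv\langle F(M,v)-\hat F(v),H(v)\rangle$. For fixed $v$, this is a centered $O(1)$-Lipschitz function of $M$, so it is subgaussian at scale $O(1/\sqrt N)$. Moreover $|Z_v|\le O(\sqrt N)$, and $v\mapsto Z_v$ is $O(\sqrt N)$-Lipschitz.

The ball $\{\|v\|\le N\}$ has a $1/N$-net with $e^{O(N\log N)}$ points. The expected supremum of $|Z_v|$ over this ball is therefore $O(\sqrt{\log N})$. The event $\|V\|>N$ has probability $O(1/N)$ and contributes $O(1/\sqrt N)$. ∎

## 3. Existence and uniqueness of the equivalent problem

### 3.1. Preliminary linear algebra

**Lemma 4.** *Let $Z$ be a random square matrix with $\|Z\|\le a$, and let $C$ be deterministic with $a\|C\|<1$. There is a unique matrix $\mathcal R_Z(C)$ such that*
$$\mathbb E\big[(Z-\mathcal R_Z(C))(I-CZ)^{-1}\big]=0,$$
*and it satisfies $\|\mathcal R_Z(C)\|\le a$.*

*Proof.* Fix a vector $e$, and set $v=(I-CZ)^{-1}e$ and $w=Zv$, so that $v=e+Cw$. With $\sigma\equiv\|w-\mathbb Ew\|_2$,
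$$\|\mathbb Ew\|^2+\sigma^2\le a^2\,\mathbb E\|v\|^2\le a^2\|\mathbb Ev\|^2+a^2\|C\|^2\sigma^2 .$$
Thus $\|\mathbb Ew\|\le a\|\mathbb Ev\|$. If $\mathbb Ev=0$, then $\mathbb Ew=0$ and $e=0$. So $\mathbb E[(I-CZ)^{-1}]$ is invertible, and
$$\mathcal R_Z(C)=\mathbb E[Z(I-CZ)^{-1}]\;\mathbb E[(I-CZ)^{-1}]^{-1}$$
has norm at most $a$. ∎

Given a triple, the map $(u,y)\mapsto(u-Ry,\,y-Bu)$ has the inverse
$$\mathcal L(\zeta,\eta)\equiv\big((I-RB)^{-1}(\zeta+R\eta),\ (I-BR)^{-1}(\eta+B\zeta)\big),$$
whose norm is $O(1)$. The solution of (3) satisfies $(u^\circ,y^\circ)=\mathcal L(\zeta,\eta)$. Also, for every vector $v$,
$$\mathcal L(Tv,v)=(MQv,\,Qv).\tag{11}$$
Introduce the quadratic forms
$$q_+(v)\equiv\|(I-BR)^{-1}v\|^2-\|R(I-BR)^{-1}v\|^2,$$
$$q_-(v)\equiv\|(I-RB)^{-1}v\|^2-\|B(I-RB)^{-1}v\|^2 .$$
The second one satisfies
$$\tfrac14(1-\rho^2)\|v\|^2\le q_-(v)\le(1-\rho)^{-2}\|v\|^2.\tag{12}$$

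**Lemma 5.** *Let $\zeta,\eta$ be any square integrable random vectors, and let $(u,y)=\mathcal L(\zeta,\eta)$.*

1. *If $\mathbb E[\eta\zeta^T]=0$, then $\mathbb E\|y\|^2-\mathbb E\|u\|^2=\mathbb Eq_+(\eta)-\mathbb Eq_-(\zeta)$.*
2. *If $\mathbb ET=0$ and $\mathbb E[\zeta\zeta^T]\preceq\mathcal T(\mathbb E[\eta\eta^T])$, then $\mathbb Eq_-(\zeta)\le\mathbb Eq_+(\eta)$.*
3. *If $\mathbb ET=0$, then $\|\mathcal T(A)\|\le O(1/N)\|A\|_*$ for every matrix $A$.*

*Proof.* For item 1, expand the squares: the cross terms have zero mean.

For item 2, fix a deterministic $v$ and apply item 1 to $(Tv,v)$. By (11),
$$q_+(v)-\mathbb Eq_-(Tv)=\mathbb E\|Qv\|^2-\mathbb E\|MQv\|^2\ge0 .$$
Integrate in $v$ against the law of $\eta$, and use that $q_-$ is nonnegative.

For item 3, if $a,e$ are unit vectors, then $a^TTe$ is centered with variance $O(1/N)$. Cauchy–Schwarz gives the bound when $A$ has rank one. The singular value decomposition gives the general case. ∎

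### 3.2. Existence

Write $\zeta=\Sigma^{1/2}g$ with $g$ standard Gaussian, and set $\xi\equiv(\omega,g)$. Fix the value of $M$. On $L^2(\xi;\mathbb R^N)$, the map $y\mapsto M\bar y+Ry^\circ$ has norm at most $1$, by orthogonality. So (3) is a $\rho$-contractive equation in this space, and it has a unique solution, with
$$\|y\|_{L^2(\xi)}\le O\big(\sqrt N+\sqrt{\operatorname{Tr}\Sigma}\big).\tag{13}$$
Subtracting the equations for two sets of parameters gives
$$(1-\rho)\|y-y'\|_{L^2(\xi)}\le\big(\|M-M'\|+\|R-R'\|\big)\|y\|_{L^2(\xi)}+\|\Sigma^{1/2}-\Sigma'^{1/2}\|_F+\sup\|\Phi-\Phi'\|.\tag{14}$$
If $\Phi$ is odd, then $\xi\mapsto-y(-\xi)$ is also a solution, so $\bar y=0$. This holds for every triple and proves item 3 of Theorem 1.

For $z\in\mathbb R^N$, let $(\mathsf u,\mathsf y)(z,\omega)$ be the solution to
$$\mathsf u=R\mathsf y+z,\qquad\mathsf y=\Phi(\mathsf u,\omega),$$
and set $\Psi\equiv\mathsf y-B\mathsf u$. These maps are $O(1)$-Lipschitz, and $(\mathsf u,\mathsf y)=\mathcal L(z,\Psi)$. For $b\in\mathbb R^N$, define
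$$\bar\Psi(b)\equiv\mathbb E_\xi\Psi(b+\zeta,\omega),\qquad\psi(z,\omega,b)\equiv\Psi(b+z,\omega)-\bar\Psi(b).$$
From now on, $b\equiv(M-R)\bar y$. Since $u=Ry+b+\zeta$ and $\bar\Psi(b)=(I-BM)\bar y$, we get
$$(u,y)=(\mathsf u,\mathsf y)(b+\zeta,\omega),\qquad\eta=\psi(\zeta,\omega,b),\qquad b=T\bar\Psi(b).\tag{15}$$

Call $\Phi$ *smooth* if it is $C^1$ and its Jacobian is regular. In that case, with $J\equiv D_u\Phi(\mathsf u,\omega)$, the matrices
$$D_z\Psi=(J-B)(I-RJ)^{-1},\qquad D_\omega\Psi=(I+D_z\Psi\,R)\,D_\omega\Phi$$
are regular functions of $(z,\omega)$.

For $\delta\in(0,1]$, let $\Phi_\delta$ be the Gaussian smoothing of $\Phi$ given by Lemma 6 in the appendix. It is smooth for fixed $\delta$. It satisfies Assumption 3 with the same $\rho$, uniformly in $\delta$, and $\sup\|\Phi_\delta-\Phi\|\le O(\delta\sqrt N)$.

**Proposition 2.** *System (4) has a solution, and every solution satisfies $\|\Sigma\|\le O(1)$. If $\Phi$ is smooth, some solution also satisfies*
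$$\mathbb E\big[D_z\Psi(b+\zeta,\omega)\big]=0.\tag{16}$$

*Proof.* We start with an a priori bound. Suppose that a triple satisfies the first two equations of (4) and $\Sigma\preceq\mathcal T(\Gamma)$. Lemma 5 gives $\|u^\circ\|_2\le\|y^\circ\|_2$, and $\bar u=M\bar y$ gives $\|\bar u\|\le\|\bar y\|$. Therefore
$$\|u\|_2\le\|y\|_2\le\rho\|u\|_2+O(\sqrt N).$$
Since $\zeta=u^\circ-Ry^\circ$ and $\eta=y^\circ-Bu^\circ$, both $\operatorname{Tr}\Sigma$ and $\operatorname{Tr}\Gamma$ are at most $C_0N$, for a constant $C_0$ that depends only on $\rho$, $K$ and the bound on $d/N$. Item 3 of Lemma 5 then gives $\|\Sigma\|\le O(1)$.

Assume that $\Phi$ is smooth, and fix $t_0>C_0N$. On the compact convex set of triples with $\operatorname{Tr}\Sigma\le t_0$, consider
$$(R,B,\Sigma)\longmapsto\Big(\mathcal R_M(B),\ \ \mathcal R_J(R),\ \ \frac{t_0\,\mathcal T(\Gamma)}{\max(t_0,\operatorname{Tr}\mathcal T(\Gamma))}\Big),\qquad J=D_u\Phi(u,\omega).\tag{17}$$
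By Lemma 4 and (14), this is a continuous map of the set into itself. Brouwer's theorem provides a fixed point.

At the fixed point, $\mathbb ET=0$ and (16) hold. Gaussian integration by parts gives $\mathbb E[\eta\zeta^T]=\mathbb E[D_z\Psi]\,\Sigma=0$. The a priori bound then yields $\operatorname{Tr}\Sigma<t_0$. So the truncation is inactive, and $\Sigma=\mathcal T(\Gamma)$.

For general $\Phi$, take solutions for $\Phi_\delta$ and let $\delta\to0$ at fixed $N$. These triples stay in a compact set. By (14), any limit point solves (4) for $\Phi$. ∎

### 3.3. Uniqueness and stability

We will use the following observation twice. Suppose that $(\zeta,\zeta')$ is a centered Gaussian vector independent of $(M,\omega)$. Then $\mathbb E[\zeta'\mid M,\omega,\zeta]$ is linear in $\zeta$, so
$$\mathbb E[\eta\zeta^T]=0\quad\Longrightarrow\quad\mathbb E[\eta\zeta'^T]=0.\tag{18}$$

**Proposition 3.** *Let $\Phi$ and $\Phi'$ satisfy Assumption 3, with $\sup\|\Phi-\Phi'\|\le\varepsilon$. Take any solution of (4) for each of them. The two equivalent problems can be coupled, with the same $(M,\omega)$, so that*
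$$\|u-u'\|_2\le\|y-y'\|_2\le\frac{\varepsilon}{1-\rho}.$$

With $\varepsilon=0$, this completes the proof of item 1 of Theorem 1.

*Proof.* The matrices $C$ such that $\begin{pmatrix}\Sigma&C\\C^T&\Sigma'\end{pmatrix}\succeq0$ form a nonempty compact convex set. Given such a $C$, draw a centered Gaussian $(\zeta,\zeta')$ with this covariance, independently of $(M,\omega)$, and form $(\eta,\eta')$ by (15). Let $(\hat\eta,\hat\eta')$ be a copy of $(\eta,\eta')$ that is independent of $M$.

By (4), the second moment matrix of $(T\hat\eta,T'\hat\eta')$ has diagonal blocks $\Sigma$ and $\Sigma'$. Its off-diagonal block is
$$C^+\equiv\mathbb E\big[T\,\mathbb E[\eta\eta'^T]\,T'^T\big].$$
So $C\mapsto C^+$ is a continuous map of the set into itself. We choose $C$ to be a fixed point.

The vectors $(\zeta,\zeta',\eta,\eta')$ and $(T\hat\eta,T'\hat\eta',\hat\eta,\hat\eta')$ now have the same second moments. Indeed, the remaining cross blocks vanish by (18) for the first vector, and by $\mathbb ET=\mathbb ET'=0$ for the second. Apply $\mathcal L$ and $\mathcal L'$, and use (11). It follows that $(u^\circ,y^\circ,u'^\circ,y'^\circ)$ has the same second moments as $(MQ\hat\eta,Q\hat\eta,MQ'\hat\eta',Q'\hat\eta')$. Since $\|M\|\le1$,
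$$\|u^\circ-u'^\circ\|_2\le\|y^\circ-y'^\circ\|_2 .$$
We also have $\bar u-\bar u'=M(\bar y-\bar y')$. Hence $\|u-u'\|_2\le\|y-y'\|_2\le\rho\|u-u'\|_2+\varepsilon$. ∎

## 4. Fixed point equation driven by dependent data

### 4.1. A stationary iteration

For now, we assume that $\Phi$ is smooth, and we fix a solution of (4) that satisfies (16). By (13) and (14), $\|b\|\le O(\sqrt N)$, and $b$ is an $O(\sqrt N)$-Lipschitz function of $M$. The map $\psi$ is $O(1)$-Lipschitz, and $\|\psi(z,\omega,b)\|\le O(\|z\|+\|\omega\|+\sqrt N)$.

We will approach $Y$ through the iteration
$$\zeta_0\equiv\zeta,\qquad\eta_j\equiv\psi(\zeta_j,\omega,b),\qquad\zeta_{j+1}\equiv T\eta_j .$$

Its Gaussian model is defined as follows. Set $\tilde\zeta_0\equiv\zeta$ and $\tilde\eta_j\equiv\psi(\tilde\zeta_j,\omega,b)$. The sequence $(\tilde\zeta_j)_{j\ge1}$ is centered, Gaussian and independent of $(M,\xi)$, with covariances
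$$\mathbb E[\tilde\zeta_{i+1}\tilde\zeta_{j+1}^T]\equiv\mathcal T\big(\mathbb E[\tilde\eta_i\tilde\eta_j^T]\big),\qquad i,j\ge0.\tag{19}$$
This recursion defines a consistent family of positive semidefinite block matrices. By (4) and induction, every $\tilde\zeta_j$ has law $\mathcal N(0,\Sigma)$.

**Proposition 4.** *Fix $k\ge0$, and set $V\equiv(\xi,\zeta_1,\dots,\zeta_k)$ and $\tilde V\equiv(\xi,\tilde\zeta_1,\dots,\tilde\zeta_k)$. For every statistic $\theta$ of $M$,*
$$\mathcal W_2\big((V,\theta),(\tilde V,\theta)\big)=o(\sqrt N).$$

### 4.2. Gaussian approximation of the iterates

*Proof of Proposition 4.* The case $k=0$ is trivial. Assume the result for $k-1$. Constants may depend on $k$.

The norms of both vectors have fourth moments $O(N^2)$. Since $\mathbb E\Delta^2\le(\mathbb E\Delta)^{2/3}(\mathbb E\Delta^4)^{1/3}$ for $\Delta\ge0$, it suffices to bound the distance $\mathcal W_1$. By Kantorovich duality, we must show that for any sequence of $1$-Lipschitz functions $f$,
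$$\mathbb Ef(V,\theta)-\mathbb Ef(\tilde V,\theta)=o(\sqrt N).\tag{20}$$

**Step 1: consequences of the induction hypothesis.** Set $S_j\equiv D_z\Psi(b+\zeta_j,\omega)$. For $0\le i,j<k$, we claim that
$$\|\bar\eta_j\|_2=o(\sqrt N),\qquad\big\|\mathbb E[\eta_i\eta_j^T]-\mathbb E[\tilde\eta_i\tilde\eta_j^T]\big\|_*=o(N),\qquad\|\mathbb ES_j\|_F=o(\sqrt N).\tag{21}$$
Apply the induction hypothesis with the statistic $(b,\bar\eta_j)$. The objects $\eta_i$, $\eta_j$ and $S_j$ are $O(1)$-Lipschitz functions of $(\xi,\zeta_1,\dots,\zeta_{k-1},b)$. The second estimate then follows from Cauchy–Schwarz, and the third from (16). For the first, $\mathbb E[\tilde\eta_j\mid M]=0$ gives
$$\mathbb E\|\bar\eta_j\|^2=\mathbb E\langle\bar\eta_j,\eta_j\rangle=\mathbb E\langle\bar\eta_j,\tilde\eta_j\rangle+o(N)=o(N).$$

**Step 2: interpolation.** Fix $\delta>0$, and replace $f$ by its smoothing $f_\delta$. This changes (20) by $O(\delta\sqrt N)$. By Lemma 6, the Hessian $H\equiv\nabla_v^2f_\delta$ is bounded and Lipschitz in Frobenius norm, with constants that depend only on $\delta$.

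Let $V^\star$ be a copy of the Gaussian vector $\tilde V$, independent of everything else, and let $\mathbf C$ be its covariance. Since $\tilde V$ is independent of $M$, the pair $(V^\star,\theta)$ has the law of $(\tilde V,\theta)$. Set $V_t\equiv\sqrt t\,V+\sqrt{1-t}\,V^\star$.

Let $\xi^s\equiv s\xi+\sqrt{1-s^2}\,\check\xi$, where $\check\xi$ is an independent copy of $\xi$. In this proof, a prime means that a function of $(M,\xi)$ is evaluated at $(M,\xi^s)$. Define
$$\tau_s\equiv(D_\xi V)\,(D_\xi V)'^{\,T}.$$
Apply the covariance identity (28) of the appendix to $V$, conditionally on $(M,V^\star)$. Apply Gaussian integration by parts to $V^\star$. This gives
$$\frac{d}{dt}\mathbb Ef_\delta(V_t,\theta)=\frac{\mathbb E\langle\bar V,\nabla_vf_\delta(V_t,\theta)\rangle}{2\sqrt t}+\frac12\int_0^1\mathbb E\big\langle\tau_s-\mathbf C,\,H(V_t,\theta)\big\rangle\,ds.\tag{22}$$
Since $\bar\zeta_{j+1}=T\bar\eta_j$, (21) shows that the first term integrates to $o(\sqrt N)$ over $t\in[0,1]$.

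**Step 3: decoupling the matrix from the iterates.** Set $D_j\equiv D_\xi\eta_j$ and $D_{-1}\equiv0$. The chain rule gives
$$D_j=G_j+S_jTD_{j-1},\qquad D_\xi\zeta_{j+1}=TD_j.\tag{23}$$
Here $G_0=(D_\omega\Psi,\ D_z\Psi\,\Sigma^{1/2})$, and $G_j=(D_\omega\Psi,\ 0)$ for $j\ge1$. The derivatives in $G_j$ are taken at $(b+\zeta_j,\omega)$.

The matrices $S_j,G_j,S_j',G_j'$ are regular functions of $\mathbf V\equiv(V,V',b)$. Hence $\tau_s=F(M,\mathbf V)$ for a regular $F$ whose first argument enters only through the explicit factors $T$. Lemma 3, applied to the vector $(\mathbf V,V^\star,\theta)$, lets us replace $\tau_s$ by $\hat F(\mathbf V)$ in (22). The error is $O(\sqrt{\log N})$, uniformly in $s$ and $t$.

To compute $\hat F(\mathbf V)$, take a copy $\hat M$ of $M$, independent of everything else. Let $\hat T$ be the corresponding copy of $T$, and let $\hat{\mathbb E}$ denote the expectation over $\hat M$ alone. Define $\hat D_j$ and $\hat D_j'$ by (23) with $\hat T$ in place of $T$, leaving $S_j,G_j,S_j',G_j'$ unchanged. The blocks of $\hat F(\mathbf V)$ are
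$$I,\qquad\hat{\mathbb E}[\hat T\hat D_i],\qquad\hat{\mathbb E}[\hat T\hat D_j']^T,\qquad\hat{\mathbb E}[\hat T\hat D_i\hat D_j'^T\hat T^T].$$

**Step 4: evaluating the blocks.** Write $A\simeq A'$ when $\|A-A'\|_2=o(\sqrt N)$ uniformly in $s$.

By induction on the iterates, $\mathbf V$ is $O(1)$-Lipschitz in $(\xi,\check\xi)$ and $O(\sqrt N+\|\xi\|+\|\check\xi\|)$-Lipschitz in $M$. By Lemma 7, $Z-\mathbb EZ$ satisfies (8) for every regular function $Z$ of $\mathbf V$. Proposition 1 therefore gives, for each fixed $m\ge0$,
$$\hat{\mathbb E}[P_0Z_1P_1\cdots Z_mP_m]\simeq0,\tag{24}$$
provided that the $P_l$ are centered regular functions of $\hat M$, and the $Z_l$ are regular functions of $\mathbf V$ with $\mathbb EZ_l\simeq0$. By (4), $\hat T$ and its transpose are admissible letters $P_l$. By (21), $S_j$, $S_j'$ and their transposes are admissible letters $Z_l$.

Unrolling (23), we get
$$\hat T\hat D_i=\sum_{a=0}^iL_{i,a}\,G_{i-a},\qquad L_{i,a}\equiv\hat TS_i\hat TS_{i-1}\cdots S_{i-a+1}\hat T,\qquad L_{i,0}\equiv\hat T .$$
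So (24) yields
$$\hat{\mathbb E}[\hat T\hat D_i]\simeq0,\qquad\hat{\mathbb E}[\hat T\hat D_j']\simeq0.\tag{25}$$

Define deterministic matrices, which depend on $s$, by
$$\Lambda_{ij}\equiv\mathbb E[G_iG_j'^T]+\mathbb E\big[S_i\,\mathcal T(\Lambda_{i-1,j-1})\,S_j'^T\big],$$
with $\Lambda_{ij}\equiv0$ if an index equals $-1$. We claim that
$$\hat{\mathbb E}[\hat T\hat D_i\hat D_j'^T\hat T^T]\simeq\mathcal T(\Lambda_{ij}).\tag{26}$$
The left side is the sum over $a,e$ of the terms $\hat{\mathbb E}[L_{i,a}ZL_{j,e}'^T]$, with $Z=G_{i-a}G_{j-e}'^T$. In such a term, (24) lets us replace $Z$ by $A\equiv\mathbb EZ$. It then lets us replace the central factor $\hat TA\hat T^T$ by its mean $\mathcal T(A)$. There are three cases.

- If $a=e=0$, what remains is $\mathcal T(A)$.
- If exactly one of $a,e$ is zero, what remains is a word as in (24), multiplied by a bounded matrix that does not depend on $\hat M$. It is $\simeq0$.
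- If $a,e\ge1$, what remains has the original form, with indices $(a-1,e-1)$ and with $Z$ replaced by $S_{i-a+1}\mathcal T(A)S_{j-e+1}'^T$. We repeat the operation.

Only the terms with $a=e$ survive. Their sum is the unrolled form of $\mathcal T(\Lambda_{ij})$, which proves (26).

**Step 5: identifying the covariance.** Expand $\hat D_i=G_i+S_i\hat T\hat D_{i-1}$, and likewise $\hat D_j'$. Then (25) and (26) give $\mathbb E[\hat D_i\hat D_j'^T]\simeq\Lambda_{ij}$. Lemma 3 with a constant $H$ gives $\mathbb E[D_iD_j'^T]\simeq\mathbb E[\hat D_i\hat D_j'^T]$. By (28),
$$\int_0^1\Lambda_{ij}\,ds\simeq\int_0^1\mathbb E[D_iD_j'^T]\,ds=\mathbb E[\eta_i^\circ\eta_j^{\circ T}].$$
By (21), the last matrix differs from $\mathbb E[\tilde\eta_i\tilde\eta_j^T]$ by $o(N)$ in nuclear norm. Now apply $\mathcal T$, which is bounded for the Frobenius norm, and use item 3 of Lemma 5 and (19):
$$\int_0^1\mathcal T(\Lambda_{ij})\,ds\simeq\mathbb E[\tilde\zeta_{i+1}\tilde\zeta_{j+1}^T].$$

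We have shown that $\hat F(\mathbf V)\simeq\mathbf C_s$ for deterministic matrices $\mathbf C_s$ with $\int_0^1\mathbf C_s\,ds\simeq\mathbf C$. The matrix $H(V_t,\theta)$ does not depend on $s$ and has bounded Frobenius norm. So the second term of (22) is $o(\sqrt N)$, uniformly in $t$. Letting $N\to\infty$ and then $\delta\to0$ proves (20). ∎

### 4.3. From the iterates to the fixed point

*Proof of item 2 of Theorem 1.* We first keep the smooth setting of Subsection 4.1, and show that the Gaussian model converges geometrically. Set
$$\Delta\zeta\equiv\tilde\zeta_{j+1}-\tilde\zeta_j,\qquad\Delta\eta\equiv\tilde\eta_{j+1}-\tilde\eta_j,\qquad e_j\equiv\mathbb Eq_-(\Delta\zeta).$$
The pair $(\Delta u,\Delta y)\equiv\mathcal L(\Delta\zeta,\Delta\eta)$ is the difference of two values of $(\mathsf u,\mathsf y)$ with the same $\omega$. Hence $\|\Delta y\|\le\rho\|\Delta u\|$ and $\|\Delta\zeta\|\le2\|\Delta u\|$. By (18), $\mathbb E[\Delta\eta\,\Delta\zeta^T]=0$. Lemma 5, (19) and (12) then give
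$$e_{j+1}\le\mathbb Eq_+(\Delta\eta)\le e_j-(1-\rho^2)\,\mathbb E\|\Delta u\|^2\le\alpha^2e_j,$$
where $\alpha^2\equiv1-\frac14(1-\rho^2)(1-\rho)^2<1$. Since $e_0\le O(N)$, Proposition 4 and (12) yield, for each fixed $k$,
$$\|\zeta_{k+1}-\zeta_k\|_2\le C\alpha^k\sqrt N+o(\sqrt N).\tag{27}$$
Here and below, $C$ denotes constants independent of $k$.

Let $u_k,y_k,\Psi_k$ be the values of $\mathsf u,\mathsf y,\Psi$ at $(b+\zeta_k,\omega)$. By (15), $T\Psi_k=b+\zeta_{k+1}$. With (11), this gives
$$(u_k,y_k)=\mathcal L(b+\zeta_k,\Psi_k),\qquad(MQ\Psi_k,Q\Psi_k)=\mathcal L(b+\zeta_{k+1},\Psi_k).$$
Therefore $\|u_k-My_k\|\le C\|\zeta_{k+1}-\zeta_k\|$. Since $y_k=\Phi(u_k,\omega)$, we also have
$$\|y_k-Y\|\le\rho\|u_k-My_k\|+\rho\|y_k-Y\|.$$
It follows that $\|y_k-Y\|+\|u_k-MY\|\le C\|\zeta_{k+1}-\zeta_k\|$.

The vector $(y_k,u_k,\omega,\theta)$ is an $O(1)$-Lipschitz function of $(V,b,\theta)$. By (15), the same function of $(\tilde V,b,\theta)$ has the law of $(y,u,\omega,\theta)$. Proposition 4 and (27) thus give
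$$\limsup_{N\to\infty}\ N^{-1/2}\,\mathcal W_2\big((Y,MY,\omega,\theta),(y,u,\omega,\theta)\big)\le C\alpha^k .$$
We let $k\to\infty$.

Now take a general $\Phi$ and any solution of (4), and apply the above to $\Phi_\delta$ for fixed $\delta$. Replacing $\Phi$ by $\Phi_\delta$ moves $(Y,MY)$ by $O(\delta\sqrt N)$, by contraction. It moves $(y,u)$ by $O(\delta\sqrt N)$ in $\|\cdot\|_2$, with the same $(M,\omega)$, by Proposition 3. Let $N\to\infty$ and then $\delta\to0$. ∎

*Proof of Corollary 1.* By contraction, $\|Y\|\le O(\sqrt N+\|\omega\|)$. So $\theta\equiv\bar Y-\bar y$ is a statistic of $M$, and Theorem 1 gives
$$\mathbb E\|\theta\|^2=\mathbb E\langle\theta,Y\rangle-\mathbb E\langle\theta,y\rangle=o(N).$$
It also gives $\|\mathbb E[YY^T]-\mathbb E[yy^T]\|_*=o(N)$. Subtracting the conditional means, the same estimate holds for $Y^\circ$ and $y^\circ$.

By (4), the pair $(\zeta,\eta)$ has the same second moments as $(T\hat\eta,\hat\eta)$, where $\hat\eta$ is a copy of $\eta$ independent of $M$. So (11) yields $\mathbb E[y^\circ y^{\circ T}]=\mathbb E[Q\Gamma Q^T]$.

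Finally, $(Y,MY)$ is $O(1)$-Lipschitz in $\omega$ and $O(\sqrt N+\|\omega\|)$-Lipschitz in $M$. By Lemma 7, $f(Y,MY,\omega)$ has variance $O(1)$, and Theorem 1 estimates its mean. ∎

### 4.4. Return to convex problems

*Proof of Corollary 2.* The matrix $W$ is antisymmetric, so $\|I+\gamma W\|^2\le1+\gamma^2K^2=c^2$. Since $M$ is an affine function of $A$, Assumption 1 holds.

Both $r$ and $h^*_{s,\omega}$ are $\kappa$-strongly convex. The two proximal maps are therefore Lipschitz with constant $(1+\gamma\kappa)^{-1}=c^{-2}$. The vector $\nu=\operatorname{prox}_{\gamma h^*_{s,\omega}}(v)$ is characterized by
$$\nu=\nabla_th\big((v-\nu)/\gamma,\,s,\,\omega\big).$$
Subtract two such identities with the same $v$, and take the scalar product with $\nu-\nu'$. Monotonicity of $\nabla_th$ shows that $\nu$ is $K$-Lipschitz in $(s,\omega)$. In the same way, $\|\nu\|\le\|\nabla_th(0,0,0)\|$ when $(v,s,\omega)=0$. So Assumption 3 holds, with a larger $K$ and with $\rho=1/c+Kc/(\gamma\lambda)$, which is less than $1$ for large $\lambda$.

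Set $\hat\nu\equiv\nabla_th(A\hat\beta,A\beta^*,\omega)$. The optimality condition of (6) is $-A^T\hat\nu\in\partial r(\hat\beta)$. Together these say that $Y=(\hat\beta,\hat\nu,\lambda\beta^*,0)$ solves (2). Moreover,
$$(cMY-Y)/\gamma=\big(-A^T\hat\nu,\ A\hat\beta,\ 0,\ \lambda A\beta^*\big).$$
Under the parity hypotheses, $\Phi$ is odd. With $w=(cu-y)/\gamma$, equation (5) is exactly (7), and Theorem 1 concludes. ∎

*Proof of Corollary 3.* Let $\Pi_1,\Pi_2$ be signed permutation matrices of sizes $p$ and $n$. Set $\Pi_0=\operatorname{Diag}(\Pi_1,\Pi_2)$ and $\Pi=\operatorname{Diag}(\Pi_0,\Pi_0)$. Then $\Phi(\Pi u,\Pi_0\omega)=\Pi\Phi(u,\omega)$, and the same holds for $\Phi_\delta$.

The matrices that commute with all such $\Pi$ form an algebra $\mathcal C$ of dimension $8$. Their blocks $(i,j)$ are multiples of the identity when $i-j$ is even, and zero otherwise.

Take a triple in $\mathcal C^3$. Since $\bar y=0$, equation (5) shows that the law of $(u,y,J)$ is invariant under $(u,y,J)\mapsto(\Pi u,\Pi y,\Pi J\Pi^T)$. So $\Gamma$ and $\mathcal R_J(R)$ belong to $\mathcal C$.

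Consider now a word in $M$, $M^T$ and elements of $\mathcal C$. Its blocks with $i-j$ even are polynomials in $A^TA$ or $AA^T$. Its other blocks are linear combinations of the matrices $A(A^TA)^k$ or of their transposes. By isotropy, its expectation lies in $\mathcal C$ and is determined by $n$, $p$ and the numbers $\mathbb E\operatorname{Tr}(A^TA)^k$. Expanding $Q$ as a Neumann series, the same is true of $\mathbb ET$, $\mathcal R_M(B)$ and $\mathcal T(\Gamma)$.

Hence (17) preserves $\mathcal C^3$, and the proof of Proposition 2 provides a solution in $\mathcal C^3$. This triple solves (4) for every isotropic design with the same mean spectral distribution. Item 1 of Theorem 1 concludes. ∎

## Appendix. Gaussian tools

Let $\xi,\check\xi$ be independent standard Gaussian vectors, and set $\xi^s=s\xi+\sqrt{1-s^2}\,\check\xi$. For real Lipschitz functions $\phi,\chi$ of class $C^1$, the classical covariance identity (see for instance [22]) reads
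$$\operatorname{Cov}(\phi(\xi),\chi(\xi))=\int_0^1\mathbb E\big\langle\nabla\phi(\xi),\nabla\chi(\xi^s)\big\rangle\,ds.\tag{28}$$

**Lemma 6.** *Let $f$ be an $L$-Lipschitz map from $\mathbb R^\ell$ to a Euclidean space. Set $f_\delta(v)\equiv\mathbb Ef(v+\delta g)$, with $g\sim\mathcal N(0,I_\ell)$. Then $f_\delta$ is $L$-Lipschitz, and*
$$\sup\|f_\delta-f\|\le L\delta\sqrt\ell,\qquad\|Df_\delta(v)-Df_\delta(v')\|_F\le\frac L\delta\|v-v'\|.$$
*If $f$ is real valued, then $\|\nabla^2f_\delta\|_F\le L/\delta$, and $\nabla^2f_\delta$ is $2L/\delta^2$-Lipschitz in Frobenius norm.*

*Proof.* The Lipschitz bound and the uniform bound are immediate. Bessel's inequality gives $\|\mathbb E[Zg^T]\|_F\le\|Z\|_2$ for every random vector $Z$. We apply it to
$$Df_\delta(v)-Df_\delta(v')=\delta^{-1}\mathbb E\big[(f(v+\delta g)-f(v'+\delta g))g^T\big]$$
and to $\nabla^2f_\delta(v)=\delta^{-1}\mathbb E[\nabla f(v+\delta g)g^T]$.

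For the last claim, set $\delta'=\delta/\sqrt2$. Then $\nabla f_\delta$ is the smoothing, at scale $\delta'$, of the $L/\delta'$-Lipschitz map $\nabla f_{\delta'}$. Its Jacobian is therefore $L/\delta'^2$-Lipschitz. ∎

**Lemma 7.** *Let $M$ satisfy Assumption 1, and let $\xi$ be an independent standard Gaussian vector of dimension $O(N)$. If a real function $\phi(M,\xi)$ is $O(1)$-Lipschitz in $\xi$ and $O(\sqrt N+\|\xi\|)$-Lipschitz in $M$, then $\operatorname{Var}\phi\le O(1)$.*

*Proof.* By independence, $\operatorname{Var}\phi\le\mathbb E\operatorname{Var}(\phi\mid M)+\mathbb E\operatorname{Var}(\phi\mid\xi)$. The first term is $O(1)$ by Gaussian concentration. The second is at most $O(\mathbb E[N+\|\xi\|^2]/N)=O(1)$. ∎

## References

[1] C. Louart. A concentration of measure framework to study convex problems and other implicit formulation problems in machine learning. arXiv, 2020.

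[2] N. El Karoui, D. Bean, P. Bickel, C. Lim, B. Yu. On robust regression with high-dimensional predictors. *PNAS*, 2013.

[3] C. Yaakoubi, C. Louart, M. Tiomoko, Z. Liao. Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization. arXiv:2604.03146.

[4] T. Zhang, C. Louart, M. Tiomoko, Z. Liao. An asymptotic one-sample surrogate for non-Gaussian ERM with general convex regularization. arXiv:2611.27754.

[5] A. Montanari, B. Saeed. Universality of empirical risk minimization. arXiv:2202.08832.

[6] S. Rangan, P. Schniter, A. Fletcher. Vector approximate message passing. *IEEE Trans. Inf. Theory*, 2019.

[7] A. Fletcher, P. Pandit, S. Rangan, S. Sarkar, P. Schniter. Plug-in estimation in high-dimensional linear inverse problems: a rigorous analysis. *NeurIPS*, 2018.

[8] C. Gerbelot, A. Abbara, F. Krzakala. Asymptotic errors for teacher-student convex generalized linear models (or: how to prove Kabashima's replica formula). *IEEE Trans. Inf. Theory*, 2023.

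[9] R. Dudeja, S. Sen, Y. M. Lu. Spectral universality in regularized linear regression with nearly deterministic sensing matrices. *IEEE Trans. Inf. Theory*, 2024.

[10] T. Wang, X. Zhong, Z. Fan. Universality of approximate message passing algorithms and tensor networks. arXiv:2206.13037.

[11] N. Gorini, C. Jones, D. Kunisky, L. Pesenti. Universality of first-order methods on random and deterministic matrices. arXiv:2604.11729.

[12] M. Esmaili Mallory, K. H. Huang, M. Austern. Universality of high-dimensional logistic regression and a novel CGMT under dependence with applications to data augmentation. *COLT*, 2025.

[13] M. Lovig, T. Wang, Z. Fan. On universality of non-separable approximate message passing algorithms. arXiv:2506.23010.

[14] A. Maleki, S. Sen, et al. High-dimensional statistics: reflections on progress and open problems. arXiv:2605.05076.

[15] M. E. A. Seddik, C. Louart, M. Tamaazousti, R. Couillet. Random matrix theory proves that deep learning representations of GAN-data behave as Gaussian mixtures. *ICML*, 2020.

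[16] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

[17] M. Opper, O. Winther. Expectation consistent approximate inference. *JMLR*, 2005.

[18] S. Belinschi, T. Mai, R. Speicher. Analytic subordination theory of operator-valued free additive convolution and the solution of a general random matrix problem. *J. Reine Angew. Math.*, 2017.

[19] D. Malzahn, M. Opper. An approximate analytical approach to resampling averages. *JMLR*, 2003.

[20] B. Çakmak, M. Opper. Memory-free dynamics for the Thouless–Anderson–Palmer equations of Ising models with arbitrary rotation-invariant ensembles of random coupling matrices. *Phys. Rev. E*, 2019.

[21] D. Donoho, A. Montanari. High dimensional robust M-estimation: asymptotic variance via approximate message passing. *Probab. Theory Relat. Fields*, 2016.

[22] S. Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Relat. Fields*, 2009.

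[23] M. Ledoux, I. Nourdin, G. Peccati. Stein's method, logarithmic Sobolev and transport inequalities. *Geom. Funct. Anal.*, 2015.

[24] F. Lehner. Cumulants in noncommutative probability theory I. *Math. Z.*, 2004.

[25] R. Adamczak, P. Wolff. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. *Probab. Theory Relat. Fields*, 2015.
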